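# A Randomized Oblique Splitting Method for Penalized Least Squares with k Dominant Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Highly correlated columns give a matrix a few dominant singular values. For unpenalized least squares, their effect can be removed at almost no cost. We prove a corresponding result for constrained and nonsmooth problems. Let $X$ be $m\times n$ and let $\frac12\|y-X\beta\|_2^2+\psi(\beta)$ be $\mu$-strongly convex, where $\psi$ is a separable convex penalty whose scalar proximal maps have unit cost. Given $k$, $\mu$ and $s\ge\max\{\sigma_{k+1}(X),\sqrt\mu\}$, a randomized method finds the minimizer to high accuracy in
$$\tilde O\big((s/\sqrt\mu)\,(\operatorname{nnz}(X)+(m+n)k^{3/2})\big)$$
exact arithmetic operations. The $k$ largest singular values enter only through logarithms. This covers the elastic net and, when $X$ has full column rank, the lasso and bound-constrained least squares. For dense square matrices with $s=O(\sqrt\mu)$, the cost is $\tilde O(n^2)$ whenever $k\le n^{0.728}$. With a larger power of $k$, the result extends to smooth convex losses and nonseparable penalties given by their proximal maps. In contrast, a monotone block Gauss-Seidel method whose blocks have size $b$ and are chosen independently of $y$ can need $\frac12(n/b)^{k+1}$ steps.

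**Keywords**

Oblique Direction, Penalized Least Squares, Lasso, Dominant Singular Values, Gauss-Seidel Method

## 1. Introduction

Consider the problem
$$\min_{\beta\in\mathbb R^n}F(\beta),\qquad F(\beta)=\ell(X\beta)+\psi(\beta),\tag{1}$$
where $X\in\mathbb R^{m\times n}$, $\ell$ is a smooth convex loss and $\psi$ is a convex penalty or constraint. The main example is $\ell(u)=\frac12\|y-u\|_2^2$, which gives least squares, the lasso, the elastic net and nonnegative least squares.

For least squares, Leventhal and Lewis [1] analyzed the randomized Gauss-Seidel method, and Bai and Wu [2] added a greedy selection rule. Both methods slow down when the columns $X_j$ are highly correlated. Wang *et al.* [3] and Li and Zhang [4] therefore search along the oblique direction
$$e_j-\frac{X_i^{\mathrm T}X_j}{\|X_i\|_2^2}\,e_i,\tag{2}$$
which cancels the component shared by two columns. In the experiments of [4], the iteration count hardly changes as this component, and with it $\sigma_1(X)/\sigma_n(X)$, grows. This raises a general question: must one pay for a few dominant singular values at all?

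Without a penalty, the question is well understood. A method that accesses $X$ only through matrix-vector products needs $\Omega(k)$ products when there are $k$ dominant singular values [5]. Dereziński and Yang [6] avoided these $k$ passes over the matrix by randomized block iterations. When the remaining singular values are of one order, they solve a dense $n\times n$ system in time $\tilde O(n^2+nk^{\omega-1})$. After further work [7], Dereziński and Sidford [8] reached $\tilde O(n^2+k^\omega)$.

Much less is known with a penalty, because a change of variables that removes the correlation also destroys the separability of $\psi$. The bounds for accelerated proximal gradient and coordinate methods [9] [10] grow polynomially with $\sigma_1(X)$. Deflation methods [11] [12] first compute the dominant singular vectors, which takes at least $k$ passes. Nyström methods [13] need a rank comparable to an effective dimension, which can be of order $n$ even for $k=1$. Interior point methods for low-rank quadratic programs [14] require the whole quadratic term to have low rank, or to be very close to such a term.

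We present a randomized oblique splitting (ROS) method for (1). It accesses $X$ through the equivalent of $\tilde O(1+\sigma_{k+1}(X)/\sqrt\mu)$ passes, where $\mu$ is the strong convexity modulus of $F$. All other work is done on thin dense matrices. To our knowledge, this is the first such bound for a nonquadratic penalty. On dense square problems with a separable penalty, it is nearly linear in the same range of $k$ that [6] obtained for linear systems. We also show that choosing random blocks in advance, which suffices for linear systems, can be exponentially slow in $k$ for the lasso.

The method rests on two observations. First, an approximation of rank $\tilde O(k)$ whose spectral error is about $\sqrt k\,\sigma_{k+1}(X)$ can be found in a polylogarithmic number of passes. Second, this crude error can be paid for by $\sqrt k$ times as many iterations, each of which reads only a $1/\sqrt k$ fraction of $X$.

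Several ingredients are known. The inner iteration combines the hybrid proximal extragradient step [15] with variance reduction for saddle problems [16] [17]. An explicit low-rank model of a bilinear term is used for matrix games in [18]. The outer iteration is an accelerated proximal point method [19]. Proximal maps in a diagonal plus low-rank metric are reduced to small equations in [20]. Solving separable convex programs through linear programs goes back at least to [21], and sampling from the residual of a low-rank approximation to [22].

Section 2 fixes notation and states the quoted results. Section 3 describes and analyzes the ROS method. Section 4 gives the lower bound for block Gauss-Seidel methods, and Section 5 concludes.

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ for singular values, padded with zeros. Let $\operatorname{nnz}(X)$ be the number of nonzero entries of $X$, and put $N=m+n$ and $z=\operatorname{nnz}(X)+N$.

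Throughout, $\ell$ is convex with a $1$-Lipschitz gradient, $\psi$ is closed, proper and convex, and $F$ is $\mu$-strongly convex with minimizer $\beta_*$. For the squared loss and $X$ of full column rank, one may take $\mu=\sigma_n^2(X)$. Define
$$\operatorname{prox}_{\theta h}(x)=\arg\min_u\Big\{h(u)+\frac{\|u-x\|^2}{2\theta}\Big\}.$$
Let $T_{\rm prox}$ bound the cost of evaluating $\nabla\ell$, $\operatorname{prox}_{\theta\ell}$ and $\operatorname{prox}_{\theta\psi}$ for any $\theta>0$. We call (1) *separable* if one of the following holds, with each scalar derivative or proximal map costing $O(1)$:

- **(S1)** $\ell(u)=\frac12\|y-u\|^2$ and $\psi(\beta)=\sum_j\psi_j(\beta_j)$.
- **(S2)** $\ell(u)=\sum_i\ell_i(u_i)$ and $\psi(\beta)=\frac\rho2\|\beta\|^2$ with $\rho\ge0$.

The method is given an integer $1\le k\le n$, the modulus $\mu$, a number $s\ge\sqrt\mu$ and a tolerance $\varepsilon\in(0,1)$. Put
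$$\kappa=s/\sqrt\mu,\qquad \Xi=N\kappa\,(1+\|X\|_F/\sqrt\mu)/\varepsilon.$$
We count exact arithmetic operations, and $\tilde O$ hides powers of $\log\Xi$. "With high probability" means with failure probability at most $\Xi^{-c}$, for a constant $c$ of our choice.

Fix $2<\omega<2.372$ such that matrices of order $r$ can be multiplied in $O(r^\omega)$ operations. Products, inverses and orthonormal bases involving $N\times r$ and $r\times r$ matrices, $r\le N$, then cost $O(Nr^{\omega-1})$, provided the result also has such a shape.

A *sampling matrix* with probabilities $\pi_i$ is a diagonal matrix $D$ with independent entries, where $D_{ii}=1/\pi_i$ with probability $\pi_i$ and $D_{ii}=0$ otherwise.

**Lemma 1** Let $C$ be a $p\times q$ matrix with rows $c_i$, and let $0<\delta<1/2$. Each of the following holds with probability at least $1-\delta$.

(i) (Johnson-Lindenstrauss; see [23].) All $\|c_i\|^2$ can be estimated within a factor $2$ from $O(\log(p/\delta))$ products of $C$ with vectors.

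(ii) (Matrix Bernstein inequality [24].) Suppose $\|C\|\le2$ and $D$ is a sampling matrix with $\pi_i\ge\min\{1,c_0\|c_i\|^2\log(q/\delta)\}$, where $c_0$ is an absolute constant. Then $\|C^{\mathrm T}DC-C^{\mathrm T}C\|\le10^{-3}$.

(iii) (Subspace iteration [25, Theorem 1].) From $O(\log(p+q)\log(1/\delta))$ products of $C$ or $C^{\mathrm T}$ with blocks of $k$ vectors, one obtains $O(k\log(1/\delta))$ vectors such that the orthogonal projector $\Pi$ onto their span satisfies $\|C(I-\Pi)\|\le2\sigma_{k+1}(C)$.

In (iii), the constant success probability of [25] is amplified by taking the union of independent runs.

**Lemma 2** (van den Brand *et al.* [26, Theorem 1.1]) Consider a feasible linear program
$$\min\{c^{\mathrm T}x:\ Cx=g,\ l\le x\le u\}$$
with $p$ variables and $r\le p$ independent equations. Let $H\ge2$ bound the absolute values of its data and the ratio $\max_i(u_i-l_i)/\min_i(u_i-l_i)$. For $\tau,\delta\in(0,1)$, one can find, with probability at least $1-\delta$, a point $x$ with $l\le x\le u$, $\|Cx-g\|_\infty\le\tau$ and objective value at most the optimum plus $\tau$. The cost is $(pr+r^{5/2})\log^{O(1)}(pH/(\tau\delta))$.

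Here the dependence on $\delta$ follows by repeating the algorithm and keeping the best output that meets the feasibility tolerance.

**Lemma 3** (Lee, Sidford and Wong [27]) Let a convex set $\mathcal K\subset[-H,H]^r$ contain a ball of radius $h$. Given a separation oracle, a point of $\mathcal K$ can be found with an expected $O(r\log(2rH/h))$ oracle calls and $r^3\log^{O(1)}(2rH/h)$ further operations.

**Lemma 4** (Schmidt, Le Roux and Bach [28, Proposition 4]) Let $f$ be $\mu_0$-strongly convex with a $1$-Lipschitz gradient and minimizer $x_*$. Let $v_0=x_0$ and
$$x_t=v_{t-1}-\nabla f(v_{t-1})-\xi_t,\qquad v_t=x_t+\frac{1-\sqrt{\mu_0}}{1+\sqrt{\mu_0}}\,(x_t-x_{t-1}),$$
where the $\xi_t$ are arbitrary errors. Then
$$\|x_t-x_*\|\le\sqrt{2/\mu_0}\,(1-\sqrt{\mu_0})^{t/2}\|x_0-x_*\|+\frac2{\mu_0}\sum_{i\le t}\|\xi_i\|.$$

This is the cited bound on function values, converted to distances by strong convexity.

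## 3. ROS Method

Replace $\beta$ by $s\beta$ and $X$ by $X/s$. We may then assume in the method and its proofs that $s=1$ and $\mu=\kappa^{-2}$.

The outer iteration minimizes the Moreau envelope
$$f(v)=\min_\beta\Big\{F(\beta)+\frac12\|\beta-v\|^2\Big\}.$$
It has minimizer $\beta_*$, it is strongly convex with modulus $\mu_0=1/(2\kappa^2)$, and its gradient $\nabla f(v)=v-\operatorname{prox}_F(v)$ is $1$-Lipschitz.

Fix $v$. For $w=(\beta,\alpha)\in\mathbb R^n\times\mathbb R^m$ and an $m\times n$ matrix $Y$, define
$$A(w)=\big(\partial\psi(\beta)+\beta-v,\ \partial\ell^*(\alpha)\big),\qquad K_Yw=(Y^{\mathrm T}\alpha,\,-Y\beta),$$
where $\ell^*$ is the convex conjugate of $\ell$. The operator $A$ is maximal monotone and $1$-strongly monotone. The matrix $K_Y$ is skew-symmetric with norm $\|Y\|$. The inclusion
$$0\in A(w)+K_Xw\tag{3}$$
has the unique solution $w_*=(\beta^+,\nabla\ell(X\beta^+))$, where $\beta^+=\operatorname{prox}_F(v)$.

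We split $X=L+E$, where $L$ has rank $\tilde O(k)$ and is stored in factored form. The part $E$ is sampled. Given an anchor $\bar w$, we estimate $K_Xw$ by
$$\hat K(w)=K_Lw+K_E\bar w+K_ED(w-\bar w),\tag{4}$$
with a fresh sampling matrix $D$ at every use.

The part $L$ is treated implicitly. Given $w,q\in\mathbb R^N$ and a step size $\eta$, an *oblique step* is a pair $(d,a)$ such that
$$a\in A(w+d),\qquad \|d+\eta(a+K_Ld+q)\|\le\tfrac14\|d\|.\tag{5}$$
Like the direction (2), such a step accounts for the component that the columns share. It also respects the penalty. The method is listed in Table 1.

**Table 1.** ROS method.

| | |
|---|---|
| | **Input:** $X,\ell,\psi,k,\kappa,\beta_0,\varepsilon$. **Output:** an approximate solution of (1). |
| 1 | Compute $X=L+E$ and $\sigma\ge\max\{1,\lVert E\rVert\}$ by Lemma 6. Set $\eta=1/(8\sigma)$. |
| 2 | By Lemma 1(i), choose probabilities for (4) with $\min\{1,256\eta\lVert K_Ee_l\rVert^2\}\le\pi_l\le1024\eta\lVert K_Ee_l\rVert^2$. |
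| 3 | Run the iteration of Lemma 4 on $f$ from $\beta_0$, and output its last $x_t$. Approximate each $\nabla f(v)$ by lines 4–7. |
| 4 | Set $w=(v,\nabla\ell(Xv))$. Perform $\tilde O(1)$ epochs, each consisting of lines 5 and 6. |
| 5 | Set $\bar w=w$ and compute $K_E\bar w$. |
| 6 | Repeat $\lceil5/\eta\rceil$ times: set $q=\hat K(w)$, find an oblique step $(d,a)$, and set $w\leftarrow w-\eta\,(a+\hat K(w+d))$. |
| 7 | Return $v-\beta$, where $w=(\beta,\alpha)$. |

We first construct the splitting. The following lemma improves an approximation by sampling from its own residual.

**Lemma 5** Let $Y$ be a submatrix of $X$. Suppose $\Lambda\ge\max\{1,\sigma_{k+1}^2(Y)\}$ and $t\ge\sum_{i>k}\sigma_i^2(Y)$. With high probability one can compute matrices $P,Z$ with $\tilde O(k)$ columns such that
$$\|Y-PZ^{\mathrm T}\|\le20\sqrt\Lambda,\qquad \|Y-PZ^{\mathrm T}\|_F^2=\tilde O(t+k\Lambda).$$
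The cost is $\tilde O(z+Nk^{\omega-1})$, plus $\tilde O(1)$ products of a block of $\tilde O(k)$ vectors with a matrix formed from $\tilde O(k+t/\Lambda)$ rows or columns of $Y$.

*Proof.* We maintain $P$, a matrix $Z$ with $r$ orthonormal columns, and a bound $\gamma\ge\|G\|$, where $G=Y-PZ^{\mathrm T}$. Initially $r=0$ and $\gamma=\|X\|_F$. Since $\sigma_{i+r}(G)\le\sigma_i(Y)$, we always have
$$\|G\|_F^2\le t+(k+r)\gamma^2.\tag{6}$$
While $\gamma>20\sqrt\Lambda$, we halve $\gamma$ as follows.

Let $H=Y(I-ZZ^{\mathrm T})=G(I-ZZ^{\mathrm T})$. Then $\|H\|\le\gamma$ and $\sigma_{k+1}^2(H)\le\Lambda$. Apply Lemma 1(i) and (ii) to $H/\gamma$, and put $\tilde H=D^{1/2}H$. We obtain
$$\|\tilde H^{\mathrm T}\tilde H-H^{\mathrm T}H\|\le10^{-3}\gamma^2,\qquad \sigma_{k+1}^2(\tilde H)\le\Lambda+10^{-3}\gamma^2.$$
Lemma 1(iii), applied to $\tilde H$, gives a projector $\Pi$ of rank $\tilde O(k)$ with
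$$\|H(I-\Pi)\|^2\le4\Lambda+5\cdot10^{-3}\gamma^2\le\gamma^2/64.$$
Let $Z_+$ be an orthonormal basis of the sum of the ranges of $Z$ and $\Pi$. Then
$$\|G(I-Z_+Z_+^{\mathrm T})\|=\|H(I-\Pi)(I-Z_+Z_+^{\mathrm T})\|\le\gamma/8.$$

Next apply Lemma 1(i) and (ii) to $[\,G^{\mathrm T}/\gamma,\ Z_+]$, whose norm is at most $\sqrt2$. Call the sampling matrix $D'$. The off-diagonal block of the conclusion gives $\|GD'Z_+-GZ_+\|\le10^{-3}\gamma$. Put $P_+=PZ^{\mathrm T}Z_++GD'Z_+$. Then
$$Y-P_+Z_+^{\mathrm T}=G(I-Z_+Z_+^{\mathrm T})+(GZ_+-GD'Z_+)Z_+^{\mathrm T},$$
which has norm at most $\gamma/2$.

There are $\tilde O(1)$ rounds and each adds $\tilde O(k)$ columns, so $r=\tilde O(k)$ throughout. By (6) and a Chernoff bound, $D$ and $D'$ have $\tilde O(k+t/\Lambda)$ nonzero entries. Apart from products with these sampled rows and columns of $Y$, a round uses $\tilde O(1)$ matrix-vector products with $Y$ or $Y^{\mathrm T}$ and dense work of cost $\tilde O(Nk^{\omega-1})$. The final Frobenius bound is (6). ∎

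Let $\nu_l$ be the number of nonzero entries in column $l$ of $K_X$. The cost of the estimator (4) is governed by
$$V(E)=\sum_{l=1}^N\nu_l\|K_Ee_l\|^2.$$

**Lemma 6** With high probability one can compute a factored matrix $L$ of rank $\tilde O(k)$ and a number $\sigma\ge\max\{1,\|E\|\}$, where $E=X-L$, as follows.

(a) If $\sigma_{k+1}(X)\le1$, then $\sigma^2=\tilde O(\Lambda_0)$ and $V(E)=\tilde O(z)$, where
$$\Lambda_0=\max\{1,\min\{k/\kappa,\ n/k\}\}.$$
The cost is $\tilde O(\kappa z+Nk^{\omega-1})$.

(b) If $m\ge n$ and $\sum_{i>k}\sigma_i^2(X)\le n$, then $\sigma^2=\tilde O(n/k)$ and $V(E)=\tilde O(mn)$. The cost is $\tilde O(mn+mk^{\omega-1})$.

*Proof.* (a) Group the nonzero rows of $X$ by the dyadic interval containing their number of nonzero entries. Do the same for the columns. This cuts $X$ into $O(\log^2N)$ blocks. Let $Y$ be a block of size $m'\times n'$. Each row of $X$ that meets $Y$ has at most $2z/m'$ nonzero entries, and each such column has at most $2z/n'$. Also $\sigma_{k+1}(Y)\le1$.

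Put $t=\min\{m',n'\}$. If $t\le k$, include all of $Y$ in $L$. Otherwise apply Lemma 5 with $\Lambda=\min\{\Lambda_0,t/k\}$. The residual $E_Y$ satisfies $\|E_Y\|\le20\sqrt{\Lambda_0}$ and $\|E_Y\|_F^2=\tilde O(t)$. Its contribution to $V(E)$ is at most
$$(2z/m'+2z/n')\,\|E_Y\|_F^2=\tilde O(z).$$
Summing over the blocks gives the bounds on the rank, $\sigma$ and $V(E)$.

Each sample in Lemma 5 has $\tilde O(t/\Lambda)$ rows or columns. If $\Lambda=t/k$, this number is $\tilde O(k)$, and dense multiplication costs $\tilde O(Nk^{\omega-1})$. Otherwise $\Lambda=\Lambda_0<n/k$, which implies $\Lambda\ge k/\kappa$. The sample then has $\tilde O(z/\Lambda)$ nonzero entries, and sparse multiplication costs $\tilde O(kz/\Lambda+Nk)=\tilde O(\kappa z+Nk)$.

(b) The hypothesis gives $\sigma_{2k+1}^2(X)\le n/k$. Apply Lemma 5 to $Y=X$, with $2k$ in place of $k$, $t=n$ and $\Lambda=n/k$. All samples have $\tilde O(k)$ rows or columns, so dense multiplication gives the stated cost. Finally, $V(E)\le N\|E\|_F^2=\tilde O(mn)$. ∎

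We turn to the oblique step. In the separable case it reduces to a few linear programs with only $\tilde O(k)$ equations.

**Lemma 7** Let $R\in\mathbb R^{r\times p}$ with $r\ge1$, and let $g\in\mathbb R^p$. Let $\chi(u)=\sum_j\chi_j(u_j)$ be closed and convex, with $0\in\partial\chi(0)$ and with scalar proximal maps of unit cost. Let $u_*$ minimize
$$\Phi(u)=\langle g,u\rangle+\tfrac12\|u\|^2+\tfrac12\|Ru\|^2+\chi(u).$$
For $\epsilon\in(0,1)$, with probability at least $1/2$ one can compute $\tilde u$ with $\|\tilde u-u_*\|\le\epsilon\|g\|$. The cost is $(pr+r^{5/2})\log^{O(1)}\big((p+r)B/\epsilon\big)$, where $B=1+\|R\|_F^2$.

*Proof.* We first smooth the penalty. Put $\theta=\epsilon/(8B^2)$ and let $\phi_j$ be the Moreau envelope of $\chi_j$ with parameter $\theta$. Its derivative
$$\phi_j'(t)=\big(t-\operatorname{prox}_{\theta\chi_j}(t)\big)/\theta$$
is $1/\theta$-Lipschitz and vanishes at $0$. Let $\Phi_\theta$ be $\Phi$ with $\phi=\sum_j\phi_j$ in place of $\chi$. It is $1$-strongly convex, and its gradient is Lipschitz with constant $B_1=B+1/\theta$.

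Let $\gamma_*=-g-(I+R^{\mathrm T}R)u_*\in\partial\chi(u_*)$. Monotonicity gives $\langle\gamma_*,u_*\rangle\ge0$. Hence $\|u_*\|\le\|g\|$ and $\|\gamma_*\|\le2B\|g\|$. Since $\nabla\phi(u_*+\theta\gamma_*)=\gamma_*$, we have
$$\nabla\Phi_\theta(u_*+\theta\gamma_*)=\theta(I+R^{\mathrm T}R)\gamma_*.$$
The minimizer of $\Phi_\theta$ is therefore within $2\theta B\|\gamma_*\|\le\epsilon\|g\|/2$ of $u_*$. Moreover, $\Phi_\theta(0)-\min\Phi_\theta\le\|g\|^2/2$. It suffices to show that one linear program multiplies the optimality gap of $\Phi_\theta$ by at most $3/4$, and to repeat this $O(\log(2/\epsilon))$ times.

Let $u$ be the current point. Assume $\lambda=\|\nabla\Phi_\theta(u)\|>0$ and put $c=\nabla\Phi_\theta(u)/\lambda$. With $\xi=(x,Rx)$, we can write
$$\frac{\Phi_\theta(u+\lambda x)-\Phi_\theta(u)}{\lambda^2}=\langle c,x\rangle+\sum_{j=1}^{p+r}h_j(\xi_j).\tag{7}$$
Here $h_j(t)=t^2/2$ for $j>p$. For $j\le p$, $h_j(0)=0$ and
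$$h_j'(t)=t+\big(\phi_j'(u_j+\lambda t)-\phi_j'(u_j)\big)/\lambda.$$
Each $h_j'$ is nondecreasing, $B_1$-Lipschitz and zero at $0$. The minimum of (7) is $-\Gamma$ with $\Gamma\ge1/(2B_1)$. It is attained at a point $x^*$ with $\|x^*\|\le1$, so the entries of $\xi^*=(x^*,Rx^*)$ lie in $[-B,B]$.

Let $i_0$ be the least integer for which $\tau=2^{-i_0}B\le1/(32(p+r)B_1^2)$. Cut $[-B,B]$ at $0$ and at $\pm2^{-i}B$, $1\le i\le i_0$. Let $\hat h_j$ be the piecewise linear function with $\hat h_j(0)=0$ whose slope on each interval is the value of $h_j'$ at the endpoint farther from $0$. It is convex. Its slope has absolute value at most $|h_j'(2t)|$ when $|t|>\tau$, and at most $B_1\tau$ when $|t|<\tau$. Integrating gives
$$h_j(t)\le\hat h_j(t)\le\tfrac12h_j(2t)+B_1\tau^2,\qquad |t|\le B.\tag{8}$$

Now minimize $\langle c,x\rangle+\sum_j\hat h_j(\xi_j)$ over $\xi=(x,x')\in[-B,B]^{p+r}$, subject to $Rx-x'=0$. To write this as a linear program, express $\xi_j$ as a sum of one variable per interval. For an interval of length $l$, the variable ranges over $[0,l]$ or $[-l,0]$ according to the sign of the interval, and it is charged the slope of $\hat h_j$ there. By convexity, the least charge for representing $\xi_j$ is $\hat h_j(\xi_j)$. The program has $r$ independent equations and $2(i_0+1)(p+r)$ variables. Its parameter $H$ in Lemma 2 is polynomial in $(p+r)B_1$.

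By (8), the feasible point $\xi^*/2$ has value at most $-\Gamma/2+(p+r)B_1\tau^2$. Apply Lemma 2 with tolerance $\tau$, and with a failure probability small enough for a union bound over all rounds. Replacing the computed $x'$ by $Rx$ increases $\frac12\|x'\|^2$ by at most $2rB\tau$. Using (8) again, the value of (7) at the computed $x$ is at most
$$-\frac\Gamma2+(p+r)B_1\tau^2+\tau+2rB\tau\le-\frac\Gamma2+4(p+r)B_1\tau\le-\frac\Gamma4.$$
Thus $u+\lambda x$ has at most $3/4$ of the gap of $u$. ∎

Define
$$T=\begin{cases}Nk+k^{5/2}&\text{if (1) is separable},\\ Nk^2+k\,T_{\rm prox}&\text{in general}.\end{cases}\tag{9}$$

**Lemma 8** Let $L$ and $\sigma$ be as in Lemma 6, and let $\eta=1/(8\sigma)$. After $\tilde O(Nk^{\omega-1})$ operations of preprocessing, an oblique step can be found for any $v,w,q$ in an expected $\tilde O(T)$ operations.

*Proof.* Put $M=1+\|X\|_F+\sigma$, so that $\|L\|\le M-1$. For $x\in\mathbb R^N$, let
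$$Q(x)=(I+\eta A)^{-1}\big(w-\eta(q+x)\big)-w.$$
By Moreau's identity, evaluating $Q$ takes one proximal map of $\psi$ and one of $\ell$. The map $Q$ is $\eta$-Lipschitz, and $-Q$ is monotone.

If $d=Q(x)$, then $a=-d/\eta-q-x$ belongs to $A(w+d)$, and $d+\eta(a+K_Ld+q)=\eta(K_Ld-x)$. So we need a vector $x$ with
$$\eta\|K_LQ(x)-x\|\le\tfrac14\|Q(x)\|.\tag{10}$$
This condition can be checked, so a procedure that succeeds with probability $1/2$ can be repeated until it does. Put $d^\circ=Q(0)$. If $d^\circ=0$ or $L=0$, then $x=0$ satisfies (10). Assume otherwise.

*The general case.* Precompute $K_L=WSW^{\mathrm T}$, where $W$ has $\tilde O(k)$ orthonormal columns and $S$ is skew-symmetric, together with $(I+S)^{-1}$. Define
$$G(\zeta)=(I+S)^{-1}\zeta-W^{\mathrm T}Q(W\zeta).$$
Since $\langle(I+S)^{-1}\zeta,\zeta\rangle=\|(I+S)^{-1}\zeta\|^2$, the map $G$ is $M^{-2}$-strongly monotone and $2$-Lipschitz. Let $\zeta_*$ be its zero and put $d^\diamond=Q(W\zeta_*)$. Then $\zeta_*=(I+S)W^{\mathrm T}d^\diamond$, and
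$$\|\zeta_*\|\le M^2\|G(0)\|\le M^2\|d^\circ\|,\qquad \|d^\circ\|\le\|d^\diamond\|+\eta\|\zeta_*\|\le2M\|d^\diamond\|.$$
For $d=Q(W\zeta)$ we have $K_Ld-W\zeta=-W\big((I+S)G(\zeta)+W^{\mathrm T}d\big)$. As $\eta\le1/8$, it follows that
$$\eta\|K_Ld-W\zeta\|\le\frac M4\|\zeta-\zeta_*\|+\frac18\|d\|.$$

Put $h=\|d^\circ\|/(8M^2)$. If $\|\zeta-\zeta_*\|\le h$, the first term on the right is at most $\|d^\diamond\|/16$, and $\|d\|\ge\|d^\diamond\|/2$. Hence $x=W\zeta$ satisfies (10).

If $W\zeta$ fails (10), we therefore have $\|\zeta-\zeta_*\|>h$. Let $\mathcal K$ be the ball of radius $h/(2M^2)$ about $\zeta_*$. Every $\zeta'\in\mathcal K$ satisfies
$$\langle G(\zeta),\zeta'-\zeta\rangle\le M^{-2}\|\zeta-\zeta_*\|\,\big(h-\|\zeta-\zeta_*\|\big)<0.$$
Thus each query either satisfies (10) or separates $\zeta$ from $\mathcal K$. Run the method of Lemma 3 in the box of radius $2M^2\|d^\circ\|$, and stop at the first point that satisfies (10). It uses an expected $\tilde O(k)$ queries, each of cost $\tilde O(Nk+T_{\rm prox})$, and $\tilde O(k^3)$ other operations.

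*The separable case.* Since $A+K_L$ is maximal monotone, there is a unique $d^*$ with $d^*=Q(K_Ld^*)$. The Lipschitz bound for $Q$ gives $\|d^\circ\|\le M\|d^*\|$. Let $a^\circ$ and $a^*$ be the vectors $a$ associated with $x=0$ and $x=K_Ld^*$. Subtracting their definitions gives
$$(d^*-d^\circ)/\eta+(a^*-a^\circ)+K_L(d^*-d^\circ)+K_Ld^\circ=0.$$
Write $d^*-d^\circ=(u,u')$ and $K_Ld^\circ=(p_1,p_2)$.

Assume (S1). Let $\beta^\circ$ be the first block of $w+d^\circ$, and let $\gamma^\circ\in\partial\psi(\beta^\circ)$ be the subgradient contained in $a^\circ$. Put $\chi(\cdot)=\psi(\beta^\circ+\cdot)-\langle\gamma^\circ,\cdot\rangle$. This function is separable and $0\in\partial\chi(0)$. We have $a^*-a^\circ=(u+\gamma,u')$ for some $\gamma\in\partial\chi(u)$. Therefore
$$h_1u+\gamma+L^{\mathrm T}u'+p_1=0,\qquad h_2u'-Lu+p_2=0,\tag{11}$$
with $h_1=h_2=1+1/\eta$.

Under (S2), form $\chi$ from $\ell^*$ in the same way, exchange the two blocks, and replace $L$ by $-L^{\mathrm T}$. This gives (11) with $h_1=1/\eta$ and $h_2=1+\rho+1/\eta$.

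Eliminating $u'$ from (11) shows that $u$ is the minimizer in Lemma 7, with penalty $\chi/h_1$ and
$$R=\frac{U^{\mathrm T}L}{\sqrt{h_1h_2}},\qquad g=\frac{p_1-L^{\mathrm T}p_2/h_2}{h_1}.$$
Here $U$ is an orthonormal basis of the range of $L$, and $R$ is precomputed. Since $h_1,h_2\ge1$, we have $\|g\|\le M^2\|d^\circ\|\le M^3\|d^*\|$.

Apply Lemma 7 with $\epsilon=M^{-6}/32$, and recover the other block from the second equation of (11). This yields $\tilde d$ with $\|\tilde d-d^*\|\le M^{-2}\|d^*\|/32$. Put $x=K_L\tilde d$ and $d=Q(x)$. Then $\|d-d^*\|\le(M-1)\|\tilde d-d^*\|\le\|d^*\|/32$, and so
$$\eta\|K_Ld-x\|\le M^2\|\tilde d-d^*\|\le\|d^*\|/32\le\|d\|/4.$$
This is (10). ∎

The next lemma shows that an epoch contracts the error by a constant factor, however large $L$ is.

**Lemma 9** Suppose lines 1 and 2 of Table 1 succeed. An epoch that starts at $\bar w$ ends at a point $w$ with
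$$\mathbb E\|w-w_*\|^2\le\tfrac14\|\bar w-w_*\|^2.$$
Its expected cost is $\tilde O(z+V(E)+\sigma T)$.

*Proof.* For fixed $w$, the estimator (4) is unbiased. By the choice of the $\pi_l$,
$$\mathbb E\|\hat K(w)-K_Xw\|^2=\sum_{l:\,\pi_l>0}\Big(\frac1{\pi_l}-1\Big)\|K_Ee_l\|^2(w_l-\bar w_l)^2\le\frac{\|w-\bar w\|^2}{256\eta}.\tag{12}$$

Consider one step from $w$ to $w^+$, and put $u=w+d$. Let $\xi$ and $\xi'$ be the errors of the estimates at $w$ and $u$. Let $e=d+\eta(a+K_Ld+q)$ be the residual in (5). Then
$$w^+-w=-\eta(a+K_Xu+\xi'),\qquad w^+-u=-e-\eta K_Ed+\eta(\xi-\xi').$$
Since $\|e\|+\eta\|K_Ed\|\le\frac38\|d\|$, we get
$$\|w^+-u\|^2\le\tfrac12\|d\|^2+4\eta^2\big(\|\xi\|^2+\|\xi'\|^2\big).$$
We insert this into the identity
$$\|w^+-w_*\|^2=\|w-w_*\|^2+2\langle w^+-w,u-w_*\rangle+\|w^+-u\|^2-\|d\|^2.$$
By (3), the strong monotonicity of $A$ and the skew-symmetry of $K_X$,
$$\langle a+K_Xu,u-w_*\rangle\ge\|u-w_*\|^2.$$
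Also, $\xi'$ has mean zero given $u$.

Write $\Delta=\mathbb E\|w-w_*\|^2$ and $\bar\Delta=\|\bar w-w_*\|^2$. Define $\Delta^+$ and $\Delta_u$ in the same way as $\Delta$, with $w^+$ and $u$ in place of $w$. Taking expectations and using (12) gives
$$\Delta^+\le\Delta-2\eta\Delta_u-\tfrac12\mathbb E\|d\|^2+\frac\eta{32}\big(\Delta+\Delta_u+2\bar\Delta\big).$$
Because $\Delta\le2\Delta_u+2\mathbb E\|d\|^2$ and $\eta\le1/8$, we have $\frac32\eta\Delta_u+\frac12\mathbb E\|d\|^2\ge\frac34\eta\Delta$. Hence
$$\Delta^+\le\Big(1-\frac\eta2\Big)\Delta+\frac\eta{16}\bar\Delta.$$
After $\lceil5/\eta\rceil$ steps, $\Delta\le(\exp(-5/2)+1/8)\bar\Delta\le\bar\Delta/4$.

Line 5 costs $\tilde O(z+Nk)$. In (4), apply $K_E$ to the vector $D(w-\bar w)$ as $K_X-K_L$. This reads only the sampled columns of $K_X$, so its expected cost is
$$O\Big(\sum_l\pi_l\nu_l\Big)+\tilde O(Nk)=\tilde O\big(\eta V(E)+Nk\big).$$
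There are $O(1/\eta)=O(\sigma)$ steps, and Lemma 8 bounds the cost of each oblique step. ∎

We can now prove the main result. It is stated for the original, unscaled problem.

**Theorem 10** Let (1) satisfy the assumptions of Section 2. Let $\kappa=s/\sqrt\mu\ge1$ and let $T$ be given by (9). In each case below, for any $\beta_0$ and with probability at least $9/10$, the ROS method returns $\hat\beta$ with
$$\|\hat\beta-\beta_*\|\le\varepsilon\|\beta_0-\beta_*\|$$
within the stated number of operations.

(a) If $\sigma_{k+1}(X)\le s$, the number is
$$\tilde O\Big(\kappa z+Nk^{\omega-1}+\big(\kappa+\min\{\sqrt{\kappa k},\ \kappa\sqrt{n/k}\}\big)\,T\Big).\tag{13}$$
In particular, it is
$$\tilde O\big(\kappa\,(\operatorname{nnz}(X)+Nk^{3/2})\big)$$
for separable problems, and $\tilde O\big(\kappa\,(\operatorname{nnz}(X)+Nk^{5/2}+k^{3/2}T_{\rm prox})\big)$ in general.

(b) If $m\ge n$ and $\frac1n\sum_{i>k}\sigma_i^2(X)\le s^2$, the number is $\tilde O\big(\kappa mn+mk^{\omega-1}+\kappa\sqrt{n/k}\,T\big)$. For separable problems this is
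$$\tilde O\big(\kappa\,(mn+\sqrt n\,k^2)+mk^{\omega-1}\big).\tag{14}$$

*Proof.* Scale to $s=1$. Lines 1 and 2 succeed with probability at least $0.99$, and we condition on this event. Choose $t_0=O(\kappa\log(4\kappa/\varepsilon))$ such that $2\kappa(1-\sqrt{\mu_0})^{t_0/2}\le\varepsilon/2$. Put $\varepsilon'=\varepsilon/(72\kappa^3t_0)$.

The starting point in line 4 is within $(1+\|X\|)\|v-\beta^+\|$ of $w_*$, and
$$\|v-\beta^+\|=\|\nabla f(v)\|\le\|v-\beta_*\|.$$
By Lemma 9 and Markov's inequality, $\tilde O(1)$ epochs give $\nabla f(v)$ with error at most $\varepsilon'\|v-\beta_*\|$, except with probability $1/(100t_0)$. Assume that all $t_0$ gradients have this accuracy.

Let $r_0=\|\beta_0-\beta_*\|$. Suppose $\|x_i-\beta_*\|\le3\kappa r_0$ for all $i<t$, where $t\le t_0$. Then $\|v_i-\beta_*\|\le9\kappa r_0$ for $i<t$, and Lemma 4 gives
$$\|x_t-\beta_*\|\le2\kappa(1-\sqrt{\mu_0})^{t/2}r_0+36\kappa^3t_0\varepsilon'r_0=2\kappa(1-\sqrt{\mu_0})^{t/2}r_0+\frac\varepsilon2r_0.$$
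The right side is at most $3\kappa r_0$, which closes the induction. For $t=t_0$ it is at most $\varepsilon r_0$.

The method performs $\tilde O(\kappa)$ epochs. By Lemma 9, their expected total cost is $\tilde O(\kappa(z+V(E)+\sigma T))$. The actual cost exceeds $50$ times its expectation with probability at most $0.02$. Adding the setup costs and substituting Lemma 6 gives (13) and the first bound in (b). The failure probabilities sum to less than $1/10$.

The coefficient of $T$ in (13) is at most $2\kappa\min\{\sqrt k,\sqrt{n/k}\}$. Together with $\sqrt n\,k^2\le nk^{3/2}$ and $\omega<5/2$, this gives the simplified bounds in (a). Finally, (14) follows from $\sqrt{n/k}\,Nk\le2mn$. ∎

**Remark** The point $\hat\beta$ need not lie in the domain of $\psi$. One proximal gradient step from $\hat\beta$, with step size $\|X\|_F^{-2}$, gives a point of the domain whose objective gap is at most $\frac12\|X\|_F^2\|\hat\beta-\beta_*\|^2$ [9].

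**Remark** The accelerated proximal gradient method uses $\tilde O(1+\sigma_1(X)/\sqrt\mu)$ passes over $X$. Computing the dominant singular subspace first leads to $\tilde O(k+\kappa)$ passes. By [5, Theorem 1.4], the term $k$ is unavoidable for methods based on matrix-vector products, even for linear systems. Theorem 10 removes it.

For a dense square separable problem with $\kappa=O(1)$, both (13) and (14) are $\tilde O(n^2)$ when $k\le n^{0.728}$. Explicit deflation with current fast rectangular matrix multiplication stays near $n^2$ only up to about $k=n^{0.32}$; see [6]. For dense problems with no penalty, the bound of [8] has a better dependence on $k$ than ours.

## 4. Comparison with Block Gauss-Seidel Methods

Suppose that $\psi=0$ and that all but $k$ singular values are of one order. Then blocks of $O(k)$ columns, drawn from a distribution that depends only on $X$, reduce the error by a constant factor in $O(n/k)$ steps [6]. One might hope to use the same blocks for the lasso. The next result rules this out.

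**Theorem 11** Let $1\le k<n$. There is a matrix $X\in\mathbb R^{(n+k)\times n}$ with
$$\sigma_{k+1}(X)=\sigma_n(X)=1,\qquad \operatorname{nnz}(X)\le(k+1)n,\qquad \log\|X\|_F=O(k^2\log n)$$
and the following property. Consider a method for $F(\beta)=\frac12\|y-X\beta\|^2+\|\beta\|_1$ that starts at $\beta_0=0$ and never increases $F$. Suppose that step $t$ changes only coordinates in a set $B_t$ of size at most $b\le n$, and that the distribution of $(B_1,B_2,\dots)$ does not depend on $y$. Then for some $y$ with $\beta_*\ne0$, with probability at least $1/2$,
$$\|\beta_t-\beta_*\|\ge\tfrac12\|\beta_0-\beta_*\|\qquad\text{for all }t\le\tfrac12(n/b)^{k+1}.$$

*Proof.* Let $U\in\mathbb R^{k\times n}$ have entries $U_{ij}=j^{\,i-1}$. Any $k$ of its columns form an invertible integer matrix. By Cramer's rule there is a constant $1\le C\le n^{O(k^2)}$ with the following property: if $|J|=k+1$ and $x$ vanishes at some index of $J$, then
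$$\|x\|\le C\big(\|Ux\|+\|x_{J^c}\|_1\big).\tag{15}$$
Put $a=6Cn^{k+1}$. For each set $J$ of size $k+1$, let $d$ be a unit vector in the kernel of $U$ with support $J$. Define
$$X=\begin{pmatrix}aU\\ I\end{pmatrix},\qquad y_J=\begin{pmatrix}0\\ \operatorname{sign}(d)+d/a\end{pmatrix}.$$
Since $X^{\mathrm T}X=I+a^2U^{\mathrm T}U$, the matrix $X$ has the stated properties. For $y=y_J$,
$$F(\beta)-F(0)=\frac{a^2}2\|U\beta\|^2+\frac12\|\beta-d/a\|^2+\big(\|\beta\|_1-\langle\operatorname{sign}(d),\beta\rangle\big)-\frac1{2a^2}.$$
The third term is at least $\|\beta_{J^c}\|_1$, and the first three terms vanish at $d/a$. Hence $\beta_*=d/a$. Every iterate satisfies $F(\beta)\le F(0)$, and therefore
$$\|U\beta\|\le a^{-2},\qquad \|\beta_{J^c}\|_1\le\tfrac12a^{-2}.$$

If $B_t$ does not contain $J$, then (15) gives $\|\beta_t-\beta_{t-1}\|\le3Ca^{-2}$. Suppose that none of the first $t\le n^{k+1}$ blocks contains $J$. Then $\|\beta_t\|\le1/(2a)=\frac12\|\beta_*\|$, so $\|\beta_t-\beta_*\|\ge\frac12\|\beta_*\|$.

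Now choose $J$ uniformly at random. A fixed block contains $J$ with probability at most $(b/n)^{k+1}$. The blocks are independent of $J$, so the probability that one of the first $\lfloor\frac12(n/b)^{k+1}\rfloor$ blocks contains $J$ is at most $1/2$. The same bound must then hold for some fixed $J$. ∎

**Remark** For $k=1$ and $b=2$, Theorem 11 applies to line searches along randomly chosen directions (2), and gives a lower bound of $n^2/8$ steps. This agrees with the factor $n^2$ in known rates for random pair updates under one linear constraint and a separable penalty [29]. Even blocks containing half of the columns can need $2^k$ steps. On the same instances, Theorem 10 needs only $n\cdot\operatorname{poly}(k,\log(n/\varepsilon))$ operations. Theorem 11 does not cover greedy rules, since these depend on $y$.

## 5. Conclusion

For strongly convex problems of the form (1), the number of passes over $X$ is governed by $\sigma_{k+1}(X)/\sqrt\mu$, up to logarithms. The $k$ dominant singular values require only additional work on thin dense matrices. This holds with constraints, nonsmooth penalties and general smooth losses, although block Gauss-Seidel methods that select blocks independently of $y$ can be exponentially slow in $k$.

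The results are complexity bounds in exact arithmetic. They rely on fast matrix multiplication and on theoretical linear programming and cutting plane algorithms, and we make no claim about practical speed. It remains open whether the term $Nk^{3/2}$ can be lowered to $Nk+k^{5/2}$, the cost of a single linear program, and whether a simple greedy rule in the spirit of [4] can replace the oblique step.
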